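# Spontaneous Renormalization in On-line Learning of Probability Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aida's field-theoretical rule for learning a density on-line is obtained by varying a batch equation with respect to the data. We ask whether the rule integrates back to that equation, and prove that it does not. Its discrete steps accumulate an Itô term with exactly the form of the one-loop counterterm. For a prior with $\alpha$ derivatives in $D$ dimensions, this shifts the coupling from $g$ to $g-(2\alpha/D-1)$. The renormalization group value $g=1$ is therefore cancelled precisely when $\alpha=D$. We obtain the exact on-line bias for any number of Newton steps per example, and the sharp thresholds for efficiency.

---

A learner who sees each example once can be asymptotically as accurate as one who keeps them all, if the model has finitely many parameters [1,2]. A probability distribution has infinitely many, and the number that matter grows with the sample. Field theory is a natural way to follow this growth.

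Bialek, Callan and Strong [3] placed a Gaussian prior with $\alpha$ derivatives on the logarithm of a density, and computed the fluctuations around the batch solution. Aida [4] absorbed these fluctuations in a counterterm whose coefficient runs with the number of examples. He then varied the saddle-point equation to obtain an on-line rule. His formal expansion of its error singles out the value $\alpha=D$.

Does this rule, iterated over the sample, lead back to the equation from which it came? In this letter we show that the second-order errors of its steps add up to a deterministic field, which renormalizes the counterterm. We prove this for every $2\alpha>D$, with an almost sure, uniform error bound. The result is stated in Eqs. (20) and (21).

Let $x_1,x_2,\dots$ be drawn independently from a density $Q^*$ on the unit $D$-dimensional torus. We assume only that $Q^*$ is positive and Hölder continuous of some order $\beta\in(0,1]$. Put $L=(-\Delta)^\alpha$, with real $\alpha>D/2$, and $\theta=D/2\alpha$. For $Q=e^{-\phi}$, the saddle-point equation of Ref. [4] is

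$$-L\phi+\lambda e^{-\phi}+\theta k e^{-\theta\phi}=\sum_{i\le N}\delta_{x_i}.\tag{1}$$

The multiplier $\lambda\sim N$ normalizes $Q$. The renormalization group prescribes $k\sim gRN^\theta$, where

$$R=\frac12\int\frac{d^Dp}{(2\pi)^D}\log\left(1+|p|^{-2\alpha}\right).\tag{2}$$

The Bayesian value of the coupling is $g=1$, while $g=0$ switches the counterterm off. We fix $k=gR\lambda^\theta$ and use the field $v=\log\lambda-\phi$. Then (1) reads

$$Lv+W(v)=\sum_{i\le N}\delta_{x_i},\qquad W(v)=e^v+g\theta Re^{\theta v}.\tag{3}$$

For $g=0$, its solution $\hat v_N$ gives the batch penalized likelihood estimate $\hat Q_N=e^{\hat v_N}/N$ [5].

The on-line rule, Eq. (10) of Ref. [4], applies the Green's function of $L+W'(v)$ to three terms. Those containing the changes of $\lambda$ and $k$ add up to $W'(v)\Delta\lambda/\lambda$. The Green's function maps this to a constant, so it affects only the normalization. The rule is therefore

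$$v_{N+1}=v_N+\left(L+W'(v_N)\right)^{-1}\delta_{x_{N+1}},\qquad Q_N=e^{v_N}\Big/\int e^{v_N}.\tag{4}$$

We use the exact Green's function, for which Ref. [4] writes a local approximation. We start from the uniform hypothesis with a weight $m\ge1$, that is, $v_0=\log m$.

Equation (4) is one Newton step towards the new solution of (3). We can treat $K$ steps per example at the same time. Let

$$\tau=1-(2^K-1)(1-\theta),\qquad W(v)=e^v+\kappa e^{\tau v},\quad\kappa\ge0,\tag{5}$$

and assume for now that $\tau>0$. Given $v_n$ and $y=x_{n+1}$, put $u_0=v_n$ and $\rho_0=-\delta_y$. For $j=1,\dots,K$ define

$$\begin{aligned}&\left(L+W'(u_{j-1})\right)h_j=-\rho_{j-1},\qquad u_j=u_{j-1}+h_j,\\&\rho_j=W(u_j)-W(u_{j-1})-W'(u_{j-1})h_j,\end{aligned}\tag{6}$$

and set $v_{n+1}=u_K$. Aida's rule is the case $K=1$, $\tau=\theta$, $\kappa=g\theta R$. Each linear equation has a unique solution in the Sobolev space $H^\alpha$, whose elements are Hölder continuous.

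Write $\rho^{(n)}$ for the last remainder $\rho_K$ of this update, and $r_N=\sum_{n<N}\rho^{(n)}$. Summing (6) over $j$ and $n$ gives the exact identity

$$Lv_N+e^{v_N}=m+\sum_{i\le N}\delta_{x_i}+f_N,\qquad f_N=r_N-\kappa\left(e^{\tau v_N}-m^\tau\right).\tag{7}$$

Since $W$ is convex, every remainder is nonnegative. The remainders act as spurious data, and our task is to find their density.

Put $t_n=m+n$ and $q_n=(m+nQ^*)/t_n$, and let $\|\cdot\|$ be the supremum norm. We call a run *stable* if $\sup_n\|v_n-\log t_n\|<\infty$. Fix an exponent $\eta$ with

$$0<\eta<\min\{\tau,(1-\theta)/2\},\qquad 2\alpha\eta\le\beta.\tag{8}$$

Let $[f]$ be the Hölder seminorm of order $2\alpha\eta$. The functions $\log q_n$ are bounded in $\|\cdot\|$ and $[\,\cdot\,]$, uniformly in $m$ and $n$. Positive constants $C,c$ never depend on $m$, $n$ or $N$. Terms $O(\cdot)$ are uniform in space, but may depend on $m$ and on the sample.

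We first estimate the Green's function. For $t\ge1$, let $\xi=t^{-1/2\alpha}$ be the bin size, and put

$$s=\alpha+D/2,\qquad\omega_t(z)=(1+|z|/\xi)^{-s},$$

where $|z|$ is the distance on the torus. Note that $D+2\alpha\eta<s<2\alpha$. We claim that for any function $M$ with $t/a\le M\le at$, the kernel of $G=(L+M)^{-1}$ satisfies

$$|G(x,y)|\le C\,t^{\theta-1}\omega_t(x-y),\qquad C=C(a).\tag{9}$$

To see this, let $\Gamma$ be the function on $\mathbb R^D$ with Fourier transform $1/(1+|p|^{2\alpha})$. It is Hölder continuous, and $|\Gamma(z)|\le C(1+|z|)^{-2s}$. Indeed, after a smooth bump is subtracted from the transform, its dyadic piece at frequency $2^i$ contributes at most $C_l2^{iD-2\alpha|i|}(1+2^i|z|)^{-l}$ for every $l$.

Take $\mu=at$. The kernel $\gamma$ of $(L+\mu)^{-1}$ is the periodization of $\mu^{\theta-1}\Gamma(\mu^{1/2\alpha}z)$, so $|\gamma|\le Ct^{\theta-1}\omega_t^2$. We have

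$$G(\cdot,y)=\gamma(\cdot-y)+AG(\cdot,y),\qquad A=(L+\mu)^{-1}(\mu-M),$$

and the $L^2$ operator norm of $A$ is at most $1-a^{-2}$. Following Combes and Thomas [6], we conjugate by a weight, $\Omega(x)=(1+\epsilon|x-y|/\xi)^s$. By Young's inequality, the norm of $\Omega A\Omega^{-1}-A$ is at most

$$C\int_{\mathbb R^D}(1+|z|)^{-D-2\alpha}\left[(1+\epsilon|z|)^s-1\right]dz.$$

This tends to zero with $\epsilon$, because $s<2\alpha$. For a small fixed $\epsilon$ we thus obtain

$$\|\Omega G(\cdot,y)\|_{L^2}\le C\|\Omega\gamma(\cdot-y)\|_{L^2}\le Ct^{\theta/2-1}.$$

The Cauchy–Schwarz inequality now gives $\Omega|AG(\cdot,y)|\le Ct\,(t^{\theta/2-1})^2$, which proves (9).

We have $\int\omega_t\le Ct^{-\theta}$, $\omega_t*\omega_t\le Ct^{-\theta}\omega_t$ and $GM=1$. Hence

$$\begin{aligned}&\|Gf\|\le C\|f\|/t,\qquad\|G(Mf)-f\|\le Ct^{-\eta}[f],\\&|f|\le\omega_t(\cdot-y)\ \Longrightarrow\ |Gf|\le Ct^{-1}\omega_t(\cdot-y).\end{aligned}\tag{10}$$

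The energy of $G(\cdot,y)$ equals $G(y,y)\le C$, so $G(\cdot,y)$ is also uniformly bounded in $H^\alpha$.

Let us apply these bounds to one update. Write $t=t_n$, $\omega=\omega_t(\cdot-y)$ and $\varepsilon_j=t^{2^{j-1}(\theta-1)}$. Suppose that $\|v_n-\log t\|\le B$ and that $t$ is large, depending on $B$. Within distance $B+1$ of $\log t$, both $W'$ and $W''$ are comparable to $t$. Induction on $j$, using (9), (10) and Taylor's formula, gives

$$|h_j|\le C\varepsilon_j\omega,\qquad0\le\rho_j\le Ct\varepsilon_j^2\omega^2.\tag{11}$$

Here $t\varepsilon_K^2=t^{\tau+\theta-1}$.

If in addition $\|v_n-\log(tq_n)\|\le Ct^{-\eta}$, the remainder has a universal shape. Define, on $\mathbb R^D$,

$$\Gamma_1=\Gamma,\qquad\Gamma_{j+1}=-\tfrac12\,\Gamma*\Gamma_j^2,\qquad c_j=\tfrac12\int\Gamma_j^2.\tag{12}$$

Each $\Gamma_j$ is Hölder continuous and bounded by $C(1+|z|)^{-2s}$. All $c_j$ are positive, since $\int\Gamma_{j+1}=-c_j$.

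Fix a point $x$ and freeze the mass at $\mu=tq_n(x)$. Let $\bar h_j$ be the periodization of

$$H_j(z)=\mu^{2^{j-1}(\theta-1)}\Gamma_j\left(\mu^{1/2\alpha}(z-y)\right),$$

and let $\bar\rho_j$ be that of $\mu H_j^2/2$. With $\bar\rho_0=-\delta_y$, we have $(L+\mu)\bar h_j=-\bar\rho_{j-1}$ and $|\bar h_j|\le C\varepsilon_j\omega^2$. The cross terms of the periodization satisfy

$$|\bar\rho_j-\mu\bar h_j^2/2|\le Ct\varepsilon_j^2\xi^{2s}\omega^2\le Ct^{1-\eta}\varepsilon_j^2\omega^2.$$

Put $\Lambda=(1+|x-y|/\xi)^{2\alpha\eta}$. For any value $u$ between $u_{j-1}(z)$ and $u_j(z)$, the Hölder continuity of $q_n$ and $\tau\le\theta<1-\eta$ give

$$|W'(u)-\mu|+|W''(u)-\mu|\le Ct^{1-\eta}\Lambda\,(1+|z-y|/\xi)^{2\alpha\eta}.\tag{13}$$

The last factor is at most $1/\omega(z)$. Subtracting the two linear equations, we find

$$\left(L+W'(u_{j-1})\right)(h_j-\bar h_j)=\bar\rho_{j-1}-\rho_{j-1}-\left(W'(u_{j-1})-\mu\right)\bar h_j.$$

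Also $\rho_j=W''(u)h_j^2/2$ at such an intermediate value. By (10), (11) and (13), induction on $j$ yields

$$|h_j-\bar h_j|\le Ct^{-\eta}\Lambda\varepsilon_j\omega,\qquad|\rho_j-\bar\rho_j|\le Ct^{1-\eta}\Lambda\varepsilon_j^2\omega^2.\tag{14}$$

We evaluate this at the point $x$ itself, where $\Lambda\omega\le1$. The value $\bar\rho_K(x)$ is a deterministic function $P_n(x,y)$, and

$$\begin{aligned}&|\rho^{(n)}(x)-P_n(x,x_{n+1})|\le Ct_n^{\tau+\theta-1-\eta}\,\omega_{t_n}(x-x_{n+1}),\\&\left|\int P_n(x,y)Q^*(y)\,dy-c_KQ^*(x)\left(m+nQ^*(x)\right)^{\tau-1}\right|\le Ct_n^{\tau-1-\eta}.\end{aligned}\tag{15}$$

The second line follows from $\int P_n(x,y)\,dy=c_K\mu^{\tau-1}$ and the Hölder continuity of $Q^*$.

The randomness now enters only through sums of independent terms. From here on, write $t=t_N$, $q=q_N$ and $G^0=(L+tq)^{-1}$. Define

$$Z_N=\sum_{i\le N}(\delta_{x_i}-Q^*),\qquad T_N(x)=\sum_{n<N}P_n(x,x_{n+1}),$$

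$$S_N(x)=\sum_{n<N}t_n^{\tau+\theta-1}\omega_{t_n}(x-x_{n+1}).$$

Let $\mathcal E_N$ be the event

$$\|G^0Z_N\|\le t^{-\eta},\qquad\|S_N-\mathbb ES_N\|\le t^{\tau-\eta},\qquad\|T_N-\mathbb ET_N\|\le t^{\tau-\eta}.\tag{16}$$

On this event $\|S_N\|\le Ct^\tau$, since $\mathbb ES_N\le C\sum_{n<N}t_n^{\tau-1}$.

In $G^0Z_N(x)$, each term and the total variance are at most $Ct^{\theta-1}$. In the other two sums, each term is at most $Ct^{(\tau+\theta-1)_+}$, and the variance is at most

$$C\sum_{n<N}t_n^{2\tau+\theta-2}\le Ct^{(2\tau+\theta-1)_+}\log2t.$$

By (8), Bernstein's inequality bounds the probability of half the allowed deviation at a fixed $x$ by $Ce^{-t^c}$. All summands are Hölder continuous in $x$, with a fixed exponent and a constant polynomial in $t$. A union bound over a net of polynomial size therefore gives $\Pr(\mathcal E_N^c)\le Ce^{-t^c}$. Almost surely, $\mathcal E_N$ holds for all large $N$.

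Next consider, for a given source $f$, the equation

$$Lv+e^v=m+\sum_{i\le N}\delta_{x_i}+f.\tag{17}$$

It has at most one continuous solution. Indeed, the difference $d=v-v'$ of two solutions lies in $H^{2\alpha}$ and satisfies $\int dLd+\int d\,(e^v-e^{v'})=0$. With $v=\log(tq)+w$, the equation is equivalent to

$$w=\zeta-G^0\left[tq(e^w-1-w)\right],\qquad\zeta=G^0(tq\log q)-\log q+G^0Z_N+G^0f.$$

By (10), the right-hand side is a contraction of the ball $\|w\|\le2\|\zeta\|$ when $\|\zeta\|$ is below a fixed constant. Thus on $\mathcal E_N$ the solution exists and obeys

$$\|v-\log(tq)\|\le C\left(t^{-\eta}+\|G^0f\|\right),\tag{18}$$

provided the right-hand side is small enough.

We can now prove stability. Let $B=\|\log Q^*\|+1$, take $m$ large, and suppose that every $\mathcal E_N$ holds. This has probability at least $1-Ce^{-m^c}$. Assume that $\|v_n-\log t_n\|\le B$ for all $n<N$. Then (11) gives $\|v_N-\log t\|\le B+1$ and $r_N\le CS_N$, so $\|f_N\|\le Ct^\tau$. By (7) and (18), $\|v_N-\log(tq)\|\le Ct^{-\eta}\le1$. The bound $B$ therefore holds at time $N$, and the induction closes.

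For $D=\alpha=K=1$, no large $m$ is needed, because the comparison principle is available. For large $N$, let $u$ solve (17) with the constant source $f=-\kappa e^{B/2}t^{1/2}$. Then $\|u-\log t\|\le B$ by (18). Since $r_N\ge0$, we have $Lu+W(u)\le Lv_N+W(v_N)$. Adding the constant $\log[1+C(t^{1/2}+\|r_N\|)/t]$ to $u$ reverses this inequality. Hence

$$e^{-B}t\le e^{v_N}\le C(t+\|r_N\|).$$

The lower bound and a second comparison give $0\le h_1\le Ct_n^{-1/2}\omega$ in every late update. Consequently

$$\rho^{(n)}\le C(1+\|r_n\|/t_n)(S_{n+1}-S_n)$$

for large $n$. With $A_N=\max_{n\le N}(1+\|r_n\|/t_n)$, it follows that $\|r_N\|\le O(1)+CA_{N-1}t^{1/2}$. Eventually $A_N\le\max\{A_{N-1},\,2+A_{N-1}/2\}$. So $A_N$ is bounded, and the run is almost surely stable.

Now take any stable run for which $\mathcal E_N$ holds eventually. The finitely many early remainders are bounded, so (11) gives $f_N=O(N^\tau)$. Then (18) gives $v_N=\log(tq)+O(N^{-\eta})$, and (15) applies to all late updates. Summation by parts, with $S_n=O(t_n^\tau)$ and $\eta<\tau$, bounds the accumulated error in (15):

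$$\sum_{n<N}t_n^{-\eta}(S_{n+1}-S_n)=O(N^{\tau-\eta}).$$

Thus $r_N=\mathbb ET_N+O(N^{\tau-\eta})$. Summing the second line of (15), we obtain

$$f_N=b\,(NQ^*)^\tau+O(N^{\tau-\eta}),\qquad b=c_K/\tau-\kappa.\tag{19}$$

It remains to translate (19) into the error of the hypothesis. The batch field solves (17) with $f=-m$, so it too equals $\log(tq)+O(N^{-\eta})$. The difference $d=v_N-\hat v_N$ satisfies

$$(L+M)d=f_N+m,\qquad M=\int_0^1e^{\hat v_N+ud}\,du=NQ^*\left(1+O(N^{-\eta})\right).$$

By (19), the right-hand side is $Mb(NQ^*)^{\tau-1}+O(N^{\tau-\eta})$. Hence (10) gives $d=b(NQ^*)^{\tau-1}+O(N^{\tau-1-\eta})$. The normalization is $\int e^{v_N}=N+m+\int f_N$.

Let $\psi$ be a smooth function with sample mean $\bar\psi_N$, and test (7) against $\psi-\bar\psi_N$. The delta functions cancel, and the kinetic term is $\int(L\psi)(v_N-\log t)=O(1)$. Therefore

$$\int(\psi-\bar\psi_N)e^{v_N}=\int(\psi-\bar\psi_N)f_N+O(1).$$

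Since $\bar\psi_N=\int\psi Q^*+O(N^{-\eta})$ almost surely, we have proved the following.

**Theorem.** *Let $2\alpha>D$, $K\ge1$, $\tau>0$, $\kappa\ge0$ and $m\ge1$, and let $\eta$ satisfy (8). The run is stable with probability at least $1-Ce^{-m^c}$, and with probability one if $D=\alpha=K=1$. Almost surely on stable runs, $Q_N\to Q^*$ uniformly, and with $b=c_K/\tau-\kappa$,*

$$\log\frac{Q_N(x)}{\hat Q_N(x)}=bN^{\tau-1}\left[Q^*(x)^{\tau-1}-\int(Q^*)^\tau\right]+O(N^{\tau-1-\eta})\tag{20}$$

*uniformly in $x$. For each smooth $\psi$,*

$$\int\psi\,Q_N-\bar\psi_N=bN^{\tau-1}\,\mathrm{Cov}_{Q^*}\!\left(\psi,(Q^*)^{\tau-1}\right)+O(N^{\tau-1-\eta}).\tag{21}$$

If the exponent in (5) is not positive, take $\kappa=0$ and replace $\tau$ by any number in $(0,\theta)$. The upper bound on $\rho_K$ in (11) still applies. The same proof, without $T_N$, gives the stability statement and bounds the left-hand sides of (20) and (21) by $O(N^{\tau-1})$.

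The learner need not know how large $m$ must be. As with expanding truncations [7], restart on fresh data with weight $m+1$ whenever $\|v_n-\log t_n\|>\log m$. Once $m$ is large, each attempt continues forever with probability at least $1/2$. Almost surely there is a last attempt, and the theorem holds for its data.

In what follows we read off the consequences, starting with Aida's rule. Scaling (2) gives

$$R\mu^\theta=\frac12\int\frac{d^Dp}{(2\pi)^D}\log\left(1+\mu|p|^{-2\alpha}\right).$$

Differentiating twice at $\mu=1$ and using Plancherel's formula, we find $c_1=\theta(1-\theta)R$. Thus for $K=1$,

$$b=\theta R\,(g_*-g),\qquad g_*=\frac{2\alpha}{D}-1.\tag{22}$$

To leading order, (7) is the batch equation (3) with $g$ replaced by $g-g_*$. The error formula (16) of Ref. [4] contains the same profile as (20), but with $g$ in place of $g-g_*$. The difference is the sum of the squared steps, as in Itô's formula.

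Pointwise, this effect is harmless. The gap (20) is $O(N^{\theta-1})$, so any uniform error bound or pointwise limit law for $\hat Q_N$ on a coarser scale also holds for $Q_N$. Averaging, however, suppresses the sampling noise and leaves the bias.

Call a rule *efficient* if $\int\psi Q_N=\bar\psi_N+o(N^{-1/2})$ almost surely on stable runs, for every smooth $\psi$. The sample mean is the efficient nonparametric estimator, and the batch solution has this property for every $2\alpha>D$, by the same test of (17). For non-uniform $Q^*$, the covariance in (21) is nonzero for some $\psi$. Equations (21) and (22) then give the following classification.

| | $\alpha>D$ | $\alpha=D$ | $D/2<\alpha<D$ |
|---|---|---|---|
| $g=0$ | efficient | bias of order $N^{-1/2}$ | slower than $N^{-1/2}$ |
| $g=1$ | efficient | **efficient** | slower than $N^{-1/2}$ |

Two things happen together at $\alpha=D$. The on-line bias reaches the size of the sampling error, and the Bayesian counterterm has exactly the strength needed to remove it. No other value of $g$ is efficient there. For example, $D=\alpha=1$ gives $R=1/2$, and from any initial weight,

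$$\sqrt N\left(\int\psi\,Q_N-\bar\psi_N\right)\longrightarrow\frac{1-g}{4}\,\mathrm{Cov}_{Q^*}\!\left(\psi,(Q^*)^{-1/2}\right)$$

almost surely.

For $\alpha<D$, efficiency requires retuning the coupling to $g=g_*$. This suffices when $Q^*$ is Lipschitz and $\alpha>\max\{3D/4,\,D-1\}$, since (8) then allows $\eta>\theta-1/2$.

Alternatively, we can take more Newton steps. Without a counterterm, $b=c_K/\tau$ is strictly positive whenever $\tau>0$. For non-uniform $Q^*$, the $K$-step rule is therefore efficient if and only if

$$2^K-1>\frac{\alpha}{2\alpha-D}.\tag{23}$$

The successive thresholds are $\alpha/D=1,\ 3/5,\ 7/13,\dots$, and they accumulate at the ultraviolet limit $1/2$. At each threshold, $\kappa=2c_K$ is the unique value that restores efficiency.

The bias can also be avoided with a single Green's function per example. Take $K=1$ and $\kappa=0$, and apply the step $h^{(n)}=(L+e^{v_n})^{-1}\delta_{x_{n+1}}$ without exponentiating it:

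$$e^{v_{n+1}}=e^{v_n}\left(1+h^{(n)}\right).\tag{24}$$

Stability now includes positivity of every factor. Summation gives (17) with

$$f=-L\sigma_N,\qquad\sigma_N=\sum_{n<N}\left[h^{(n)}-\log\left(1+h^{(n)}\right)\right].$$

The remainder has become a total derivative.

As long as $\|v_n-\log t_n\|\le B$ and $t_n$ is large, (9) shows that the $n$th term of $\sigma_N$ lies between $0$ and $Ct_n^{-1}(S_{n+1}-S_n)$. On the events (16), summation by parts bounds the sum from $n_0$ onwards by $Ct_{n_0}^{\theta-1}$. Moreover, $G^0L\sigma_N=\sigma_N-G^0(tq\sigma_N)$. In the stability induction we thus have $\|G^0f\|\le Cm^{\theta-1}$, and the induction closes as before.

On almost every stable run, $\sigma_N$ converges uniformly to a continuous function. By (9) and $G^0(tq)=1$, we then have $\|G^0L\sigma_N\|\to0$, so (18) gives uniform consistency. Testing (17) against $\psi-\bar\psi_N$ leaves only bounded terms. Hence, for every $2\alpha>D$, the rule (24) is stable with probability at least $1-Ce^{-m^c}$, and almost surely on stable runs

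$$\|Q_N-Q^*\|\to0,\qquad\int\psi\,Q_N-\bar\psi_N=O(1/N).\tag{25}$$

We close by comparing these results with earlier work. The saddle point and its determinant are due to Ref. [3], and the running counterterm and the on-line rule to Ref. [4]. Both arguments are formal. Efficiency of on-line learning in fixed dimension goes back to Opper [1] and Amari [2]. Lee, Choi and Chae [8] give sufficient conditions for sequential Gaussian approximations to match the batch posterior in growing dimension $p$, with mini-batches of size much larger than $p^3$. A sequel treats one example at a time after a batch start [9]. In function spaces, one-pass least-squares methods have a well-developed theory of rates [10,11], but their recursions are linear and produce no remainder like (6). Cheng [12] counted the Newton iterations sufficient for efficiency in batch semiparametric estimation. To our knowledge, the exact bias (20), the coupling shift (22) and the necessary and sufficient condition (23) are new.

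In a finite-dimensional exponential family, the natural-gradient step in mean coordinates is an exact running average; see Lee and Toner [13]. Equation (24) is the analogue of that step in the presence of the smoothness penalty. It also resembles the multiplicative predictive updates of Hahn, Martin and Walker [14].

Three questions remain open. We have not proved almost sure stability without restarts outside the case $D=\alpha=K=1$. We have not found the full range in which $g=g_*$ is efficient. Finally, our theorem does not cover the locally approximated kernel of Ref. [4], whose own errors may contribute at the order of (20).

**References**

[1] M. Opper, Phys. Rev. Lett. **77**, 4671 (1996).

[2] S. Amari, Neural Comput. **10**, 251 (1998).

[3] W. Bialek, C. G. Callan and S. P. Strong, Phys. Rev. Lett. **77**, 4693 (1996).

[4] T. Aida, *Field Theoretical Analysis of On-line Learning of Probability Distributions*, arXiv:cond-mat/9911474.

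[5] B. W. Silverman, Ann. Statist. **10**, 795 (1982).

[6] J. M. Combes and L. Thomas, Commun. Math. Phys. **34**, 251 (1973).

[7] H.-F. Chen, *Stochastic Approximation and Its Applications* (Kluwer, 2002).

[8] J. Lee, J. Choi and M. Chae, arXiv:2504.05661.

[9] J. Lee, J. Choi, D. Kim and M. Chae, arXiv:2604.27442.

[10] P. Tarrès and Y. Yao, arXiv:1103.5538.

[11] A. Dieuleveut and F. Bach, arXiv:1408.0361.

[12] G. Cheng, arXiv:1009.2111.

[13] T. Lee and W. Toner, arXiv:2612.28764.

[14] P. R. Hahn, R. Martin and S. G. Walker, arXiv:1508.07448.
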